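\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{prf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for the look-ahead Newton method in unconstrained ($-$1,1)-quadratic fractional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem $\min_{x\in\{-1,1\}^n}(x^TAx+\alpha)/(x^TBx+\beta)$ with positive denominator and nonnegative optimal value. Yang and Xia solve it with $O(n^2\log n)$ iterations of the look-ahead Newton-Dinkelbach method. This takes polynomial time if $A$ and $B$ have fixed ranks and their diagonals have suitable signs. We show that, without the sign conditions, the iteration bound is attained by matrices of rank two, whereas $O(n^2)$ iterations suffice if either matrix has rank at most one. Inside the polynomially solvable case, we construct instances with zero diagonals and ranks at most $443$ that require $\Omega(n^2\log n/(\log\log n)^4)$ iterations. In both lower bounds the method starts at the objective value of the all-ones vector.
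\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $A$ and $B$ be real symmetric matrices of order $n$. Our subject is the problem
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{N(x)}{G(x)}:=\frac{x^TAx+\alpha}{x^TBx+\beta}\\
&{\rm s.t.}& x\in\{-1,1\}^n.
\end{eqnarray*}
As in \cite{YX}, we require throughout that $G>0$ on $\{-1,1\}^n$ and that the optimal value $\delta^*$ is nonnegative. The Newton-Dinkelbach method reduces (P) to a sequence of ($-$1,1)-quadratic programs, and we ask how long this sequence can be.

The question has a long history for a ratio of two linear functions over a subset of $\{0,1\}^n$. Radzik \cite{R} bounded the number of iterations by $O(n^2\log^2n)$, and Wang et al.\ \cite{WYZ} by $O(n^2\log n)$. Dadush et al.\ \cite{DKNV} added a look-ahead step and obtained $O(n\log n)$. Their analysis, like Radzik's, uses a lemma of Goemans: a positive sequence of signed subset sums of $n$ numbers that at least halves at every step has $O(n\log n)$ terms. A construction of Goldmann shows that the lemma is tight; see \cite{GGJ}. We know of no earlier lower bound for (P) beyond the order $n\log n$ of the linear setting.

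\subsection{Known upper bounds for (P)}
Yang and Xia applied Goemans' lemma to the $n^2$ products $x_ix_j$, and solved the subproblems by an algorithm of Ben-Ameur and Neto \cite{BN}. They obtained the following results.

\begin{proposition}[\cite{YX}]\label{upper}
The look-ahead Newton method solves {\rm (P)} in $O(n^2\log n)$ iterations.
\end{proposition}

\begin{proposition}[\cite{YX}]\label{poly}
Let $r_a,r_b$ be fixed. Suppose that $A$ and $B$ are given by spectral decompositions, have ranks at most $r_a$ and $r_b$, and satisfy $A_{ii}\le0\le B_{ii}$ for all $i$. Then {\rm (P)} is solvable in time $O(n^{r_a+r_b+1}\log^2n)$.
\end{proposition}

Proposition \ref{upper} contributes a factor $n^2\log n$ to this running time, but it uses neither the ranks nor the signs. Both suggest that much could be saved. Matrices of fixed rank have only $O(n)$ parameters, as linear functions do. With the sign conditions, the subproblems are solved by searching only the sign patterns of a hyperplane arrangement in fixed dimension.

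We show that very little can be saved. Proposition \ref{upper} is tight for matrices of rank two with unrestricted diagonals (Theorem \ref{ranktwo}), and rank two is the least possible for this (Theorem \ref{rankone}). Our main result is that under all the hypotheses of Proposition \ref{poly}, with $r_a,r_b\ge443$, the iteration bound is tight up to a factor $O((\log\log n)^4)$ (Theorem \ref{main}).

The main result is the harder one. The sign conditions rule out the usual squared penalty for linear equations in the numerator, so we must produce long geometric sequences from subsets that are cut out by halfspaces in fixed dimension. We do this with a configuration of points and lines over a polynomial ring.

Section 2 develops the constructions and ends with the three theorems. Section 3 concludes. Logarithms are natural unless a base is shown.

\section{Lower bounds on the number of iterations for (P)}
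\subsection{\textbf{The Newton-Dinkelbach method on a staircase}}
The value $\delta^*$ is the only root of the concave, strictly decreasing function
\[
f(\delta)=\min_{x\in\{-1,1\}^n}\{N(x)-\delta G(x)\}.
\]
Given $\delta^i>\delta^*$ and any supergradient $g^i$ of $f$ at $\delta^i$, the classical method moves to the Newton point $\delta=\delta^i-f(\delta^i)/g^i$. The look-ahead method \cite{DKNV,YX} also tries $\delta'=2\delta-\delta^i$. It takes $\delta^{i+1}=\delta'$ if $f(\delta')<0$, and $\delta^{i+1}=\delta$ otherwise. Both methods stop at $\delta^*$.

\begin{definition}
Let $\theta_k=(8/3)^k$. An instance of {\rm (P)} is a $K$-staircase if
\begin{enumerate}
\item each pair $(4^k,(3/2)^k)$, $0\le k<K$, equals $(N(x),G(x))$ for some $x$;
\item every $x$ that gives none of these pairs satisfies $N(x)>\theta_KG(x)>0$.
\end{enumerate}
\end{definition}

A staircase has $G>0$ and $\delta^*=1$. Changing the signs of variables preserves ranks and diagonals. We may therefore assume that the all-ones vector $\mathbf 1$ has objective value $\theta_{K-1}$.

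\begin{lemma}\label{stair}
On a $K$-staircase, both methods take exactly $K-1$ iterations from $\delta^1=\theta_{K-1}$.
\end{lemma}
\begin{prf}
Let the current iterate be $\theta_k$ with $1\le k<K$. Then $f(\theta_k)<0$, so no point of the second kind is a minimizer. Put $m_j=4^j-\theta_k(3/2)^j$. We have
\[
m_{j+1}-m_j=\tfrac12(3/2)^j(6\theta_j-\theta_k).
\]
Since $8/3<6<(8/3)^2$, this is negative for $j\le k-2$ and positive for $j\ge k-1$. Thus only the pair with $j=k-1$ attains the minimum. Hence $f$ is differentiable at $\theta_k$, and the Newton point is $\theta_{k-1}$. The look-ahead point $2\theta_{k-1}-\theta_k$ is negative, so $f$ is positive there and the point is rejected.
\end{prf}

\subsection{\textbf{Multipliers}}
To build a long staircase on few variables, we need many different multiples of the same weight to occur as subset sums. For $T:S\to\Q$ and $W\subseteq S$, write $T(W)=\sum_{q\in W}T(q)$.

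\begin{definition}
A $\kappa$-multiplier on a finite set $S$ consists of a set $I\subseteq S$ with $|I|\ge|S|/2$ and sets $W(p,k)\subseteq S$, for $p\in I$ and $1\le k\le\kappa$, with the following property. For every $\omega:I\to\Q$ there is $T:S\to\Q$ such that
\[
T(W(p,k))=k\,\omega(p)\quad\text{for all }p\text{ and }k.
\]
It has dimension $s$ if there are vectors $v(q),w(p,k)\in\Z^s$ such that $w(p,k)^Tv(q)$ is negative for $q\in W(p,k)$ and positive for all other $q\in S$.
\end{definition}

The next lemma uses the disjoint recovery sets that are familiar from majority-logic decoding; see, for example, \cite{FVY}.

\begin{lemma}\label{blocks}
Suppose that $\kappa$ partitions of $S$ have at most $|S|/2$ blocks in total, and that blocks from different partitions share at most one point. Let $W(p,k)$ be the union of the blocks containing $p$ in the first $k$ partitions, with $p$ removed. Then these sets form a $\kappa$-multiplier for a suitable $I$.
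\end{lemma}
\begin{prf}
The functions $T$ that sum to zero on every block form a space of dimension at least $|S|/2$. Choose $I$ so that restriction to $I$ maps this space bijectively onto $\Q^I$. Given $\omega$, take the $T$ that restricts to $-\omega$. The set $W(p,k)$ is a disjoint union of $k$ punctured blocks, each of weight $-T(p)=\omega(p)$.
\end{prf}

For example, choose a prime $\ell\in[2\kappa,4\kappa]$ and $\kappa$ parallel classes of lines in $S=\mathbb F_\ell^2$. There are $\kappa\ell\le|S|/2$ lines. We obtain a $\kappa$-multiplier with
\begin{equation}\label{plane}
|S|\le16\kappa^2,
\end{equation}
but with no bound on its dimension.

\subsection{\textbf{Multipliers of fixed dimension}}
For fixed dimension, the statement that two points lie in a common block must be expressed by a few polynomial conditions. Lines of integer slope in an integer grid do not serve, since one would have to test divisibility. Over a polynomial ring we can make divisibility automatic.

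Let $R=\Z[t+t^{-1}]$. Its elements are the Laurent polynomials $\sum_jc_{|j|}t^j$ with integer coefficients, and they are real on the unit circle. The degree of an element is its largest exponent, and $\|\cdot\|$ is the Euclidean norm of all its Laurent coefficients. It is primitive if its coefficients have greatest common divisor $1$. Let $R(h,H)$ be the set of the $H^h$ elements of degree less than $h$ with coefficients in $\{0,\dots,H-1\}$. In this subsection $h$ is sufficiently large, $H=h^3$, and $c_0,\dots,c_4$ are positive absolute constants.

Let ${\rm M}(\lambda)$ be the Mahler measure of the minimal polynomial over $\Z$ of an algebraic number $\lambda\ne0$. We use three known facts.
\begin{itemize}
\item[(M1)] If a nonzero integer Laurent polynomial $g$ vanishes at $\lambda$, then ${\rm M}(\lambda)\le\|g\|$ (Landau's inequality).
\item[(M2)] If $\ell$ is a positive integer and $\Q(\lambda^\ell)=\Q(\lambda)$, then ${\rm M}(\lambda^\ell)={\rm M}(\lambda)^\ell$.
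\item[(M3)] If $\lambda$ has degree at most $2h$ and is not a root of unity, then $\log{\rm M}(\lambda)\ge c_0/\log^3h$.
\end{itemize}
For (M1) and (M2) see \cite[Sections 1.5 and 1.6]{BG}. Fact (M3) is a weak form of Dobrowolski's theorem \cite{D}. The first half of the next proof follows an argument of Konyagin \cite{K}.

\begin{lemma}\label{coprime}
There is a set $U\subseteq R(h,H)^2$ with $|U|\ge\exp(c_3h/\log^3h)$ such that the difference $(d_1,d_2)$ of any two distinct elements has two properties: $d_1$ is primitive, and every common zero of $d_1$ and $d_2$ in $\mathbb C\setminus\{0\}$ is a root of unity.
\end{lemma}
\begin{prf}
Fix $\lambda$ as in (M3). Suppose that $\ell_1,\dots,\ell_m$ are distinct primes with $\Q(\lambda^{\ell_j})\ne\Q(\lambda)$. The fields $\Q(\lambda^{\ell_1\cdots\ell_j})$, $0\le j\le m$, decrease strictly. Indeed, equality at step $j$ would put $\lambda^{\ell_1\cdots\ell_{j-1}}$ in $\Q(\lambda^{\ell_j})$, and then $\lambda$ would lie there too, because the exponents are coprime. Hence $m\le\log_2(2h)$.

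Let $\ell_0=\lceil5c_0^{-1}\log^4h\rceil$. The interval $[\ell_0,2\ell_0]$ contains $\Omega(\ell_0/\log\ell_0)$ primes, so one of them, $\ell$, satisfies $\Q(\lambda^\ell)=\Q(\lambda)$. By (M2) and (M3), ${\rm M}(\lambda^\ell)\ge h^5$.

Take two distinct elements of $R(h,H)$ that differ only at exponents divisible by $\ell$. Their difference is $g(t^\ell)$ with $\|g\|\le\sqrt{2h}\,H<h^5$. By (M1), they have different values at $\lambda$. Conditioning on the other coefficients, we see that a uniformly random element of $R(h,H)$ takes any prescribed value at $\lambda$ with probability at most
\[
H^{-h/\ell}\le\exp(-c_1h/\log^3h).
\]

Now let $(d_1,d_2)$ be the difference of two independent uniform elements of $R(h,H)^2$. If $d_1$ is not primitive, some prime up to $H$ divides all its coefficients. This has probability at most $H(2/3)^h$. Otherwise $d_1$ has at most $2h$ zeros, each of degree at most $2h$. Since $d_2$ is independent of $d_1$, the probability that one of the two properties fails is at most
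\[
H(2/3)^h+2h\exp(-c_1h/\log^3h)\le\exp(-c_2h/\log^3h)=:\varepsilon.
\]
Draw $\lfloor\varepsilon^{-1/2}\rfloor$ independent elements. By the union bound, with positive probability no pair fails. In that event the elements are also distinct.
\end{prf}

The set $U$ will exclude every denominator of a slope except those vanishing at roots of unity. We exclude the remaining ones by putting all slopes on one sphere, chosen by counting as in Behrend's construction \cite{B}.

\begin{lemma}\label{fixeddim}
For all large $h$ there is a $\kappa$-multiplier of dimension $105$ with
\[
\exp(c_4h/\log^3h)\le\kappa\le2^h\quad\text{and}\quad|S|\le h^{200h}.
\]
\end{lemma}
\begin{prf}
Discard elements of the set $U$ of Lemma \ref{coprime} so that $|U|=6\kappa$ with $\kappa$ in the stated range.

\emph{Slopes.} The map $a\mapsto a_1^2+\dots+a_5^2$ sends $R(h,H)^5$ into $R(2h,10hH^2)$. Hence, for some $F$ in the latter set,
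\[
\Sigma=\{a\in R^5:\ a_1^2+\dots+a_5^2=F\}
\]
has at least $H^{5h}/(10hH^2)^{2h}=(h/100)^h\ge\kappa$ elements. Let $a$ be any element of $\Sigma$. Leading coefficients of squares cannot cancel, so $\deg a_i<h$. The constant coefficient of $F$ is $\sum_i\|a_i\|^2$, so $\|a_i\|^2\le10hH^2$. In particular, $\Sigma$ is finite. If $b\in R(h,H)$, then $a_ib$ has degree less than $2h$. By the Cauchy-Schwarz inequality, its coefficients are at most $5hH^2$ in absolute value.

\emph{Points and blocks.} Put $L=200h^2H^2$ and
\[
S=U\times R(2h,L)^{5\times2},\qquad |S|=6\kappa L^{20h}\le h^{200h}.
\]
For $a\in\Sigma$, partition the points $(u,Y)\in S$ according to the value of the matrix $Y-au^T$. This matrix is described by $20h$ coefficients, so the number of blocks is at most
\[
(L+10hH^2)^{20h}=L^{20h}\Big(1+\frac1{20h}\Big)^{20h}\le3L^{20h}=\frac{|S|}{2\kappa}.
\]
For $p,q\in S$ write $q-p=(d,E)$. These points are distinct and lie in a common block for $a$ exactly when $d\ne0$ and $E=ad^T$. The last equation determines $a$. By Lemma \ref{blocks}, any $\kappa$ slopes from $\Sigma$, in any order, give a $\kappa$-multiplier.

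\emph{Equations for a common block.} Let $d\ne0$. We claim that $E=ad^T$ for some $a\in\Sigma$ if and only if
\begin{equation}\label{six}
E_{i1}d_2-E_{i2}d_1=0\quad(1\le i\le5),\qquad \sum_{i=1}^5E_{i1}^2-Fd_1^2=0.
\end{equation}
Necessity is immediate. Conversely, assume (\ref{six}). As $d_1$ is primitive, it is nonzero, and we can put $a_i=E_{i1}/d_1\in\Q(t)$. Then $E=ad^T$ and $\sum_ia_i^2=F$.

A pole of $a_i$ in $\mathbb C\setminus\{0\}$ is a common zero of $d_1$ and $d_2$. By Lemma \ref{coprime} it lies on the unit circle. But on that circle, away from the zeros of $d_1$, all five functions are real and so $a_i^2\le F$. Thus $a_i$ is bounded there, and no such pole exists. Hence $a_i\in\Q[t,t^{-1}]$. Since $d_1$ is primitive, Gauss's lemma shows that $a_i$ has integer coefficients. It is invariant under $t\mapsto t^{-1}$, so $a\in\Sigma$, as claimed.

\emph{Halfspaces.} We finish with a linearization of the kind used for sign-rank bounds in \cite{GHIS}. Substituting an integer for $t+t^{-1}$ gives a ring homomorphism $b\mapsto\hat b$ from $R$ to $\Z$. Choose the integer so that no nonzero element of the following finite list is sent to zero: the elements $d_1$ and the left sides of (\ref{six}), for all $p,q\in S$, and the entries of $a-a'$, for all $a,a'\in\Sigma$. Each $q\in S$ becomes a vector $\hat q\in\Z^{12}$. The left sides of (\ref{six}) become integer quadratic forms $Q_1,\dots,Q_6$ in $\hat q-\hat p$.

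For a large integer $\Theta$, the form $Q=\sum_i\Theta^iQ_i$ vanishes at $\hat q-\hat p$ exactly when (\ref{six}) holds, and $\nu(a)=\sum_i\Theta^i\hat a_i$ is injective on $\Sigma$. We use the $\kappa$ slopes $a^{(1)},\dots,a^{(\kappa)}$ with the smallest values of $\nu$, in increasing order. Define another quadratic form by
\[
Q'_k(\hat q-\hat p)=\hat d_1\Big(\sum_{i=1}^5\Theta^i\hat E_{i1}-\big(\nu(a^{(k)})+1\big)\hat d_1\Big).
\]
It is zero if $d=0$. If $E=ad^T$ with $a\in\Sigma$, it equals $\hat d_1^{\,2}\big(\nu(a)-\nu(a^{(k)})-1\big)$. Hence $q\in W(p,k)$ if and only if $Q=0$ and $Q'_k<0$ at $\hat q-\hat p$. For a large integer $\Theta'$, the odd number
\begin{equation}\label{sign}
2\Theta'Q(\hat q-\hat p)^2+2Q'_k(\hat q-\hat p)+1
\end{equation}
is therefore negative for $q\in W(p,k)$ and positive otherwise.

For fixed $p$, the value $Q(\hat q-\hat p)$ is an integer linear combination of the $14$ numbers $1,\hat q_1,\dots,\hat q_{12},Q(\hat q)$. Let $v(q)$ list the $\binom{15}{2}=105$ products of two of these numbers, squares included. Then (\ref{sign}) has the form $w(p,k)^Tv(q)$ with $w(p,k)\in\Z^{105}$.
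\end{prf}

\subsection{\textbf{From multipliers to instances of (P)}}
\begin{lemma}\label{embed}
Suppose that $S$ carries a $\kappa$-multiplier with $\kappa\ge4$. Put $J=\lfloor\log_4\kappa\rfloor$, and let $n\ge\max\{20,10J|S|\}$. Then, for some $K\ge Jn^2/200$:
\begin{itemize}
\item[(a)] there is a $K$-staircase on $n$ variables in which $A$ and $B$ have rank at most two;
\item[(b)] if the multiplier has dimension $s$, there is a $K$-staircase on $n$ variables in which $A$ and $B$ have zero diagonals and rank at most $4s+23$.
\end{itemize}
All data are rational.
\end{lemma}
\begin{prf}
Put
\[
n_1=J|I|,\qquad n_2=\Big\lfloor\frac n{10|S|}\Big\rfloor,\qquad n_3=\Big\lfloor\frac n4\Big\rfloor,\qquad K=n_1n_2n_3.
\]
Then $K\ge\frac{J|S|}2\cdot\frac n{20|S|}\cdot\frac n5=Jn^2/200$.

The index $\sigma=1$ will refer to the numerator and $\sigma=2$ to the denominator. Let $\rho_1=4$ and $\rho_2=3/2$. For $0\le j<J$, the integers $k_{1j}=4^j$ and $k_{2j}=2^{J-j}3^j$ are at most $\kappa$, and $k_{\sigma j}=k_{\sigma0}\rho_\sigma^j$. List $I$ as $p_0,p_1,\dots$, and for $i=Jm+j$ set $W_{\sigma i}=W(p_m,k_{\sigma j})$. Applying the multiplier to $\omega(p_m)=\rho_\sigma^{Jm}/k_{\sigma0}$ gives weights $T_\sigma$ with
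\[
T_\sigma(W_{\sigma i})=\rho_\sigma^i\qquad(0\le i<n_1).
\]

We first work with $0$-$1$ variables. Take vectors $\xi,\eta,\zeta$ of lengths $n_1,n_2,n_3$, indexed from $0$, and variables $z_{\sigma cq}$ for $\sigma\in\{1,2\}$, $0\le c<n_2$ and $q\in S$. Call an assignment \emph{proper} if $\xi,\eta,\zeta$ are unit vectors, with their ones at positions $i,c,l$ say, and $z_{\sigma c'q}=1$ exactly when $c'=c$ and $q\in W_{\sigma i}$. Define
\[
\varphi_\sigma=\sum_{c,q}\rho_\sigma^{n_1c}\,T_\sigma(q)\,z_{\sigma cq},\qquad
\psi_\sigma=\sum_l\rho_\sigma^{n_1n_2l}\,\zeta_l.
\]
At a proper assignment, $\varphi_\sigma\psi_\sigma=\rho_\sigma^{\,i+n_1c+n_1n_2l}$. So the proper assignments give exactly the $K$ pairs of a staircase, and it remains to penalize the others. Let $\Lambda\ge1$ be an integer that bounds $|\varphi_\sigma|$ and $|\psi_\sigma|$ on all assignments.

We will use at most $n_1+n_2+n_3+4n_2|S|\le0.85n\le n-1$ variables. To return to (P), replace the $j$th one by $(1+x_nx_j)/2$ and leave any spare $x_j$ unused. An affine function becomes $x_n$ times a linear form in $x$. Thus a product of two affine functions becomes a quadratic form of rank at most two.

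(a) Add $0$-$1$ variables $z'_{\sigma cq}$ and consider the equations
\[
\sum_i\xi_i=\sum_c\eta_c=\sum_l\zeta_l=1,\qquad
\eta_c+\sum_{i:\,q\in W_{\sigma i}}\xi_i=2z_{\sigma cq}+z'_{\sigma cq}.
\]
Their solutions are the proper assignments, each extended by one choice of $z'$. Multiply the residuals by distinct powers of a large integer and add them. This gives an integer affine function $e$ that vanishes exactly at the solutions. Put
\[
N=(\varphi_1+\Lambda_1e)(\psi_1+\Lambda_1e),\qquad G=(\varphi_2+\Lambda_2e)(\psi_2+\Lambda_2e),
\]
where $\Lambda_2=2\Lambda$ and $\Lambda_1=3\cdot2^K\Lambda_2$. If $e\ne0$, the product with index $\sigma$ lies between $\frac14\Lambda_\sigma^2e^2$ and $\frac94\Lambda_\sigma^2e^2$. Then $G>0$ and $N/G\ge4^K>\theta_K$, as required.

(b) We need a penalty of small rank that contains no square of a variable. For a $0$-$1$ vector $y$, let
\[
\chi(y)=1-\sum_iy_i+2\Big[\Big(\sum_iy_i\Big)\Big(\sum_ii^2y_i\Big)-\Big(\sum_iiy_i\Big)^2\Big].
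\]
As a polynomial, the bracket equals $\sum_{i<j}(i-j)^2y_iy_j$. So $\chi$ contains no squares and vanishes on unit vectors. If $y$ has $m$ ones, then $\chi(y)\ge1-m+m(m-1)=(m-1)^2$.

Let $w_{\sigma i}\in\Z^s$ be the vector that defines $W_{\sigma i}$, and let the integer $\Gamma$ exceed every $|w_{\sigma i}^Tv(q)|$. Put
\begin{align*}
\Pi_0={}&\sum_{\sigma,c',q}\Big(\sum_i\xi_i\,w_{\sigma i}^Tv(q)+\Gamma\sum_c\eta_c(c-c')^2\Big)z_{\sigma c'q}\\
&-\sum_i\xi_i\sum_\sigma\sum_{q\in W_{\sigma i}}w_{\sigma i}^Tv(q).
\end{align*}
Suppose that $\xi$ and $\eta$ are unit vectors with ones at $i$ and $c$. The coefficient of $z_{\sigma c'q}$ is then a nonzero integer, and it is negative exactly when $c'=c$ and $q\in W_{\sigma i}$. The second line subtracts the sum of the negative coefficients. Hence $\Pi_0=0$ for the proper $z$, and $\Pi_0\ge1$ for every other $z$. For an integer $\Gamma'>\max|\Pi_0|$, it follows that
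\[
\Pi=\Pi_0+\Gamma'\big(\chi(\xi)+\chi(\eta)+\chi(\zeta)\big)
\]
is zero on proper assignments and at least $1$ on all others. Put
\[
N=\varphi_1\psi_1+\Lambda_1\Pi,\qquad G=\varphi_2\psi_2+\Lambda_2\Pi,
\]
where now $\Lambda_2=2\Lambda^2$ and $\Lambda_1=3^{K+1}\Lambda_2$. If $\Pi\ge1$, the expression with index $\sigma$ lies between $\frac12\Lambda_\sigma\Pi$ and $\frac32\Lambda_\sigma\Pi$. Then $G>0$ and $N/G\ge3^K>\theta_K$.

Each of $N$ and $G$ is a sum of $2s+11$ products of two affine functions. There are $2s$ for the inner products, three from expanding $(c-c')^2$, six for the copies of $\chi$, one for $\varphi_\sigma\psi_\sigma$, and one for the affine remainder. The resulting quadratic forms in $x$ have rank at most $4s+22$. No $0$-$1$ variable occurs squared, so only the diagonal entry for $x_n$ can be nonzero. Moving this entry into $\alpha$ or $\beta$ raises the rank by at most one.
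\end{prf}

\subsection{\textbf{The worst-case number of iterations for solving (P)}}
We first treat the polynomially solvable case. Zero diagonals satisfy both sign conditions of Proposition \ref{poly}.

\begin{theorem}\label{main}
For every large $n$ there is a rational instance of {\rm (P)}, in which $A$ and $B$ have zero diagonals and ranks at most $443$, such that the classical and the look-ahead Newton method, started at $N(\mathbf 1)/G(\mathbf 1)$, both take
\[
\Omega\Big(\frac{n^2\log n}{(\log\log n)^4}\Big)
\]
iterations.
\end{theorem}
\begin{prf}
Apply Lemma \ref{fixeddim} with $h=\lfloor\log n/(400\log\log n)\rfloor$. Then $|S|\le\sqrt n$ and $J\le h$, so $10J|S|\le n$ for large $n$. Moreover,
\[
J=\Omega(h/\log^3h)=\Omega\big(\log n/(\log\log n)^4\big).
\]
Now use Lemma \ref{embed}(b) with $s=105$, and then Lemma \ref{stair}.
\end{prf}

\begin{theorem}\label{ranktwo}
For every large $n$ there is a rational instance of {\rm (P)}, in which $A$ and $B$ have rank at most two and unrestricted diagonals, such that both methods, started at $N(\mathbf 1)/G(\mathbf 1)$, take $\Omega(n^2\log n)$ iterations. Hence the worst case of the look-ahead method on {\rm (P)} is $\Theta(n^2\log n)$.
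\end{theorem}
\begin{prf}
Take $\kappa=\lfloor n^{1/3}\rfloor$ in (\ref{plane}). Then $J=\Theta(\log n)$ and $J|S|=o(n)$. Apply Lemmas \ref{embed}(a) and \ref{stair}. The matching upper bound is Proposition \ref{upper}.
\end{prf}

Finally, we show that neither rank in Theorem \ref{ranktwo} can be lowered for the look-ahead method. We need Goemans' lemma with a general ratio. The proof is the usual one \cite{R}.

\begin{lemma}\label{goemans}
Let $c\in\mathbb R^p$, let $y_1,\dots,y_m\in\{-1,0,1\}^p$, and let $\rho\ge2$ be an integer. If $0<y_{i+1}^Tc\le y_i^Tc/\rho$ for all $i<m$, then $m=O(p+p\log p/\log\rho)$.
\end{lemma}
\begin{prf}
After sign changes and scaling, $c$ lies in the polyhedron given by $z\ge0$, $y_m^Tz=1$ and $(y_i-\rho y_{i+1})^Tz\ge0$ for $i<m$. This polyhedron has a vertex $z$. By Cramer's rule its entries are at most $p!\,(\rho+1)^p$. Therefore $\rho^{m-1}\le y_1^Tz\le p\cdot p!\,(\rho+1)^p$.
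\end{prf}

\begin{theorem}\label{rankone}
If $A$ or $B$ has rank at most one, the look-ahead method solves {\rm (P)} in $O(n^2)$ iterations from any $\delta^1\ge\delta^*\ge0$.
\end{theorem}
\begin{prf}
Let $\delta^1>\dots>\delta^{m+1}=\delta^*$ be the iterates. For $i\le m$, choose a minimizer $x^i$ for $f(\delta^i)$ with the largest denominator. Write $N_i=N(x^i)$, $G_i=G(x^i)$ and $D_i=N_i-\delta^*G_i\ge0$. The number $D_i$ is the Bregman divergence used in \cite{DKNV}, and Lemma 3.4 there states that $D_{i+2}<D_i/2$. In particular, $N_i\ge D_i>0$ for $i\le m-2$.

Since $-G_i\le g^i<0$ and $f(\delta^i)<0$, we have $\delta^{i+1}\le N_i/G_i<\delta^i$. So the ratios $N_i/G_i$ decrease. By concavity $G_i$ is nonincreasing, and hence so are $N_i$ and $D_i$. For $2\le i\le m-2$, comparing $x^i$ with $x^{i+2}$ at $\delta^i$ gives
\[
\frac{D_i}2\le D_i-D_{i+2}\le(\delta^i-\delta^*)(G_i-G_{i+2})\le D_{i-1}\Big(1-\frac{G_{i+2}}{G_i}\Big),
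\]
where the last step uses $\delta^i-\delta^*\le D_{i-1}/G_{i-1}\le D_{i-1}/G_i$.

Let $\rho=\lceil\sqrt n\rceil$. Each $D_i$ is a signed sum of $n^2+1$ fixed numbers. By Lemma \ref{goemans}, only $O(n^2)$ of these indices satisfy $D_i\le D_{i-1}/\rho$. Each of the remaining $m'$ indices satisfies
\[
\frac{N_{i+2}}{N_i}\le\frac{G_{i+2}}{G_i}\le1-\frac1{2\rho}.
\]
Let $V$ be whichever of $N$ and $G$ has a matrix of rank at most one. Among the remaining indices, keep those of the more frequent parity, and then every $4\rho$th one. This yields at least $m'/(8\rho)$ positive values of $V$, each at most a quarter of the one before.

For some $b\in\mathbb R^n$ and $\gamma\ge0$, with $y=|b^Tx|$, the function $V$ equals $\gamma^2+y^2$, $y^2-\gamma^2$ or $\gamma^2-y^2$. Put $\tau=y$, $y-\gamma$ or $\gamma-y$, respectively. Where $V>0$ we have $\tau\ge0$, the value $V$ increases strictly with $\tau$, and halving $\tau$ divides $V$ by at most four. Thus $\tau$ at least halves along our sequence, and only its last term can be zero. Each $\tau$ is a signed subset sum of $b_1,\dots,b_n,\gamma$. Lemma \ref{goemans} with ratio $2$ gives $m'/(8\rho)=O(n\log n)$. Hence $m=O(n^2)+O(n^{3/2}\log n)=O(n^2)$.
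\end{prf}

\section{Conclusion}
The look-ahead Newton method needs $\Theta(n^2\log n)$ iterations for (P) in the worst case. With unrestricted diagonals, this order is reached precisely when both matrices may have rank at least two. In the polynomially solvable case of \cite{YX} with $r_a,r_b\ge443$, a better analysis can lower the iteration bound by a factor of at most $O((\log\log n)^4)$. These are statements about the number of iterations, and they do not exclude faster algorithms of a different kind. We have not removed the factor $(\log\log n)^4$, and we have not determined the worst case for small ranks under the sign conditions.

\end{document}
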